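\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}{Remark}[section]

\title{A Short Proof of the Cumulative Error Bound for Matrix Optimization over an Uncertain Linear System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The semidefinite programming (SDP) approximation of Xu, Fang and Xing for matrix optimization over an uncertain linear system is revisited. Their main theorem bounds the cumulative error that an approximate solution produces in the true system. We prove this theorem by one triangle inequality and one weighted sum, with no induction, no auxiliary horizons and no separate treatment of the first stage. The same computation gives a sharper bound with a best possible weight at every stage. Their feasibility and optimality guarantees are recovered as consequences, and their SDP reformulation is verified without Schur complements.
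\end{abstract}

\section{Introduction}\label{section:1}
In optimal tracking, epidemic control, Markov chain estimation and input-output planning, the transition matrix of a linear system may itself have to be chosen. Xu, Fang and Xing \cite{Xu} model these tasks by the following matrix optimization problem over an uncertain linear system:
\begin{equation}\label{MOPUL}\tag{MOPUL}
\begin{aligned}
\min_{A,U,\omega}&~~\lambda_1f_1(A)+\lambda_2f_2(U)+\lambda_3f_3(\omega)\\
{\rm s.t.}&~~x_t=Ax_{t-1}+Bu_{t-1},~~t=1,\ldots,N,\\
&~~y_t=Cx_t,~~t=0,\ldots,N,\\
&~~\sum_{t=1}^N\Vert y_t-r_t\Vert_2\leq\omega,\qquad (A,U,\omega)\in\mathcal S.
\end{aligned}
\end{equation}
The variables are the transition matrix $A\in\mathbb R^{n\times n}$, the control $U=(u_0,\ldots,u_{N-1})\in\mathbb R^{m\times N}$ and the control level $\omega\geq0$. The data are the horizon $N\geq1$, the initial state $x_0\in\mathbb R^n$, reference outputs $r_1,\ldots,r_N\in\mathbb R^p$, a matrix $B\in\mathbb R^{n\times m}$, a matrix $C\in\mathbb R^{p\times n}$ of full column rank, and coefficients $\lambda_i\geq0$. The set $\mathcal S$ and the epigraphs of the $f_i$ are semidefinite (SD) representable, that is, they are projections of solution sets of linear matrix inequalities.

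The outputs $y_t$ depend polynomially on $(A,U)$. To obtain a convex problem, the authors of \cite{Xu} substitute $C^\dag r_{t-1}$ for $x_{t-1}$, an idea they trace to earlier work on COVID-19 control. Their main result \cite[Theorem 3.2]{Xu} says that, when $\Vert CAC^\dag\Vert_2\leq\beta$, the true cumulative error of an approximate solution is at most $1+\beta+\cdots+\beta^{N-1}$ times the bound on the control level. Its proof derives a recursion for the cumulative error, repeats the derivation for each shorter horizon, substitutes the resulting inequalities into one another, and estimates the first stage separately.

Related bounds on multi-step prediction errors appear in time series modeling \cite{Venkatraman} and in reinforcement learning \cite[Theorem 1]{Asadi}, where the proof is an induction. These are estimates of discrete Gronwall type \cite{Emmrich}. The usual Gronwall route to a cumulative bound is to solve a recursion for each stage and then to interchange a double sum. On the other hand, it is classical that an error functional can be estimated directly by weighting the residuals with the solution of an adjoint equation \cite{Becker}. Tobenkin, Manchester and Megretski \cite[Section IV]{Tobenkin} use the related device of a telescoping storage function to obtain convex bounds on squared simulation errors. We borrow this idea and claim no novelty for it.

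Our first contribution is a two-step proof of \cite[Theorem 3.2]{Xu} at full strength. The original proof is already elementary, and the simplification lies in removing its recursive part. With explicit weights, the cumulative error is \emph{equal} to a weighted sum of one-step increments, so no recursion has to be iterated or solved.

Our second contribution is to show that the same two steps yield the remaining guarantees \cite[Theorems 3.3--3.7]{Xu}. The weights are best possible, and retaining them gives a less restrictive constraint that still ensures feasibility.

Section \ref{section:2} contains the approximation model and all the proofs, none of which relies on a result of \cite{Xu} or on a Gronwall lemma. Section \ref{section:3} concludes.

\textbf{Notations.} We write $\Vert\cdot\Vert_2$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $X\succeq0$ when $X$ is positive semidefinite. The Moore-Penrose inverse of $C$ is $C^\dag=(C^{\mathrm T}C)^{-1}C^{\mathrm T}$, so $C^\dag C=I$. Empty sums are zero, $0^0=1$, and optimal values are understood as infima.

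\section{Semidefinite approximation}\label{section:2}
Subsection \ref{subsection:2.1} recalls the model, Subsection \ref{subsection:2.2} proves the main theorem, and Subsection \ref{subsection:2.3} treats the two special cases of \cite{Xu}.

\subsection{Approximation model}\label{subsection:2.1}
Put $r_0\coloneqq Cx_0$. The approximation model of \cite{Xu} is
\begin{equation}\label{AMOPUL}\tag{AMOPUL}
\begin{aligned}
\min_{A,U,\omega}&~~\lambda_1f_1(A)+\lambda_2f_2(U)+\lambda_3f_3(\omega)\\
{\rm s.t.}&~~y_t^{\rm a}=CAC^\dag r_{t-1}+CBu_{t-1},~~t=1,\ldots,N,\\
&~~\sum_{t=1}^N\Vert y_t^{\rm a}-r_t\Vert_2\leq\omega,\qquad (A,U,\omega)\in\mathcal S.
\end{aligned}
\end{equation}
Every pair $(A,U)$, feasible or not, determines true outputs $y_t$ by the dynamics of (\ref{MOPUL}) and approximate outputs $y_t^{\rm a}$ by the formula above. We denote their errors by
\[
e_t\coloneqq\Vert y_t-r_t\Vert_2\quad(0\leq t\leq N),\qquad
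d_t\coloneqq\Vert y_t^{\rm a}-r_t\Vert_2\quad(1\leq t\leq N).
\]
The choice of $r_0$ gives $e_0=0$.

For completeness we first verify that the model is an SDP \cite[Theorem 3.1]{Xu}. The argument is the standard eigenvalue computation for an arrow matrix \cite{Alizadeh}, and the error bound does not depend on it.

\begin{thm}\label{theorem:1}
Let $v_t\coloneqq CAC^\dag r_{t-1}+CBu_{t-1}-r_t$. The error constraint of (\ref{AMOPUL}) holds if and only if there are $\xi_1,\ldots,\xi_N\geq0$ with
\[
\sum_{t=1}^N\xi_t\leq\omega,\qquad
\begin{pmatrix}\xi_tI&v_t\\ v_t^{\mathrm T}&\xi_t\end{pmatrix}\succeq0,\quad t=1,\ldots,N.
\]
Consequently, (\ref{AMOPUL}) can be written as an SDP.
\end{thm}
\begin{proof}
Write $v_t=d_tq$ with $\Vert q\Vert_2=1$. At a unit vector $(z,s)\in\mathbb R^p\times\mathbb R$, the quadratic form of the $t$th matrix is $\xi_t+2d_t\,s\,q^{\mathrm T}z\geq\xi_t-d_t$, with equality at $(-q,1)/\sqrt2$. Thus the matrix inequality says exactly that $\xi_t\geq d_t$, which proves the equivalence. Since $v_t$ is affine in $(A,U)$, inserting the SD representations of $\mathcal S$ and of the epigraphs of the objective terms gives an SDP.
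\end{proof}

\subsection{Cumulative error}\label{subsection:2.2}
For $\beta\geq0$, define the weights
\[
c_t\coloneqq\sum_{i=0}^{N-t}\beta^i,\qquad t=1,\ldots,N+1.
\]
Thus $c_{N+1}=0$, and for $1\leq t\leq N$ we have $c_t-\beta c_{t+1}=1$ and $0<c_t\leq c_1$. The last assertion of the next theorem is \cite[Theorem 3.2]{Xu}.

\begin{thm}\label{theorem:2}
Every pair $(A,U)$ with $\Vert CAC^\dag\Vert_2\leq\beta$ satisfies
\begin{equation}\label{bound}
\sum_{t=1}^Ne_t\leq\sum_{t=1}^Nc_td_t\leq c_1\sum_{t=1}^Nd_t.
\end{equation}
In particular, if $\Vert CAC^\dag\Vert_2\leq\beta$ and $\omega\leq\omega^{\rm u}$ on the feasible set of (\ref{AMOPUL}), then the true outputs of every feasible solution, and hence of every optimal solution, satisfy
\begin{equation}\label{main}
\sum_{t=1}^N\Vert y_t-r_t\Vert_2\leq\left(\sum_{i=0}^{N-1}\beta^i\right)\omega^{\rm u}.
\end{equation}
\end{thm}
\begin{proof}
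Since $x_{t-1}=C^\dag y_{t-1}$, we have $y_t-y_t^{\rm a}=CAC^\dag(y_{t-1}-r_{t-1})$. By the triangle inequality,
\begin{equation}\label{step}
|e_t-d_t|\leq\beta e_{t-1},\qquad t=1,\ldots,N.
\end{equation}
Shifting an index, with $e_0=c_{N+1}=0$, we get
\[
\sum_{t=1}^Ne_t=\sum_{t=1}^N(c_t-\beta c_{t+1})e_t=\sum_{t=1}^Nc_t(e_t-\beta e_{t-1})\leq\sum_{t=1}^Nc_td_t\leq c_1\sum_{t=1}^Nd_t.
\]
For a feasible solution, $\sum_{t=1}^Nd_t\leq\omega\leq\omega^{\rm u}$, and (\ref{main}) follows.
\end{proof}

\begin{rem}
No weight $c_t$ can be lowered. As in \cite{Asadi}, tightness is seen on a linear example. Take $n=m=p=1$, $B=C=1$, $A=\beta$, $x_0=0$, all $r_t=0$, and arbitrary $u_t\geq0$. Then $d_t=u_{t-1}$ and $e_t-\beta e_{t-1}=d_t$, so the first inequality in (\ref{bound}) is an equality. With $U=(\omega^{\rm u},0,\ldots,0)$ and $\mathcal S=\{(\beta,U,\omega^{\rm u})\}$, equality also holds in (\ref{main}).
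\end{rem}

For a fixed control level we obtain a feasibility guarantee. Its first version is \cite[Theorem 3.3]{Xu}.

\begin{thm}\label{theorem:3}
Suppose that $\mathcal S$ fixes $\omega=\omega^{\rm c}\geq0$. Replace the error constraint of (\ref{AMOPUL}) by $\sum_{t=1}^Nd_t\leq\omega^{\rm c}/c_1$, or by the weaker constraint $\sum_{t=1}^Nc_td_t\leq\omega^{\rm c}$. If $\Vert CAC^\dag\Vert_2\leq\beta$ on the feasible set of the resulting problem, then all its feasible solutions are feasible for (\ref{MOPUL}), and its optimal value is at least that of (\ref{MOPUL}).
\end{thm}
\begin{proof}
In either case (\ref{bound}) gives $\sum_{t=1}^Ne_t\leq\omega^{\rm c}$. The two problems share the set $\mathcal S$ and the objective function.
\end{proof}

The weighted version is still an SDP: use $\sum_{t=1}^Nc_t\xi_t\leq\omega^{\rm c}$ as the scalar constraint in Theorem \ref{theorem:1}.

\begin{rem}
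The proof of Theorem \ref{theorem:2} applies unchanged to any norm on $\mathbb R^p$ and to time-varying matrices $A_t$, provided that $\Vert CA_tC^\dag v\Vert\leq\beta\Vert v\Vert$ for all $t$ and $v$. For example, let $\Vert v\Vert_Q=(v^{\mathrm T}Qv)^{1/2}$ with $Q$ positive definite, let $\eta_1\Vert v\Vert_Q\leq\Vert v\Vert_2\leq\eta_2\Vert v\Vert_Q$ with $\eta_1>0$, and put $\kappa=\eta_2/\eta_1\geq1$. A spectral norm bound $\beta$ gives the bound $\kappa\beta$ in the $Q$-norm. The resulting factor $\sum_{i=0}^{N-1}(\kappa\beta)^i$ is at most the factor $(\kappa\beta)^{N-1}+\kappa\sum_{i=0}^{N-2}(\kappa\beta)^i$ of \cite[Remark 3.3]{Xu}.
\end{rem}

\subsection{Two special cases}\label{subsection:2.3}
\subsubsection{MOPUL1}
The output fitting problem (MOPUL1) and its approximation (AMOPUL1) minimize the two cumulative errors over a common SD representable set $\mathcal S_{\rm M1}$. Their optimal values are
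\[
v_{\rm M1}^*\coloneqq\inf_{(A,U)\in\mathcal S_{\rm M1}}\sum_{t=1}^Ne_t,\qquad
v_{\rm A1}^*\coloneqq\inf_{(A,U)\in\mathcal S_{\rm M1}}\sum_{t=1}^Nd_t.
\]
For a nonnegative vector $\epsilon=(\epsilon_1,\ldots,\epsilon_N)$, let
\[
\mathcal Z_\epsilon\coloneqq\{(A,U)\in\mathcal S_{\rm M1}\mid e_t\leq\epsilon_t,~t=1,\ldots,N\},\qquad
\gamma(\epsilon)\coloneqq\inf_{(A,U)\in\mathcal Z_\epsilon}\Vert CAC^\dag\Vert_2.
\]
In \cite{Xu} this set is defined through the sequence $\hat y_0=Cx_0$, $\hat y_t=CAC^\dag\hat y_{t-1}+CBu_{t-1}$, which equals $y_t$ because $C^\dag C=I$. The following three statements are therefore \cite[Theorems 3.4--3.6]{Xu}.

\begin{thm}\label{theorem:4}
The optimal values satisfy the following bounds.
\begin{enumerate}
\item[(i)] If $\mathcal Z_\epsilon\neq\emptyset$, then $v_{\rm A1}^*\leq(1+\gamma(\epsilon))\sum_{t=1}^{N-1}\epsilon_t+\epsilon_N$. In particular, $v_{\rm A1}^*=0$ if some pair in $\mathcal S_{\rm M1}$ reproduces the references exactly.
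\item[(ii)] If $v_{\rm M1}^*$ is attained, then $v_{\rm A1}^*\leq(1+\gamma^*)v_{\rm M1}^*$, where $\gamma^*$ is the infimum of $\gamma(e_1,\ldots,e_N)$ over the optimal solutions of (MOPUL1).
\item[(iii)] If $v_{\rm A1}^*$ is attained, then $v_{\rm M1}^*\leq\big(\sum_{i=0}^{N-1}(\zeta^*)^i\big)v_{\rm A1}^*$, where $\zeta^*$ is the infimum of $\Vert CAC^\dag\Vert_2$ over the optimal solutions of (AMOPUL1).
\end{enumerate}
\end{thm}
\begin{proof}
(i) For $(A,U)\in\mathcal Z_\epsilon$, inequality (\ref{step}) with $\beta=\Vert CAC^\dag\Vert_2$ gives $d_t\leq e_t+\beta e_{t-1}$. Summing yields $v_{\rm A1}^*\leq(1+\beta)\sum_{t=1}^{N-1}\epsilon_t+\epsilon_N$. Take the infimum over $\mathcal Z_\epsilon$. Exact references correspond to $\epsilon=0$.

(ii) An optimal solution of (MOPUL1) lies in $\mathcal Z_\epsilon$ for $\epsilon=(e_1,\ldots,e_N)$, whose entries sum to $v_{\rm M1}^*$. By (i), $v_{\rm A1}^*\leq(1+\gamma(\epsilon))v_{\rm M1}^*$. Take the infimum over the optimal solutions.

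(iii) For an optimal solution of (AMOPUL1), inequality (\ref{bound}) with $\beta=\Vert CAC^\dag\Vert_2$ gives $v_{\rm M1}^*\leq(\sum_{i=0}^{N-1}\beta^i)v_{\rm A1}^*$. Let $\beta$ tend to $\zeta^*$ along a sequence of optimal solutions.
\end{proof}

\subsubsection{MOPUL2}
The problem (MOPUL2) minimizes the Frobenius distance from $A$ to a reference matrix. It has a fixed control level $\omega$, bounds $\Vert u_t-u_t^{\rm r}\Vert_2\leq\omega_t$ around reference controls, and an SD representable constraint $(A,U)\in\mathcal S_{\rm M2}$. Its approximation (AMOPUL2) replaces $\sum_te_t\leq\omega$ by $\sum_td_t\leq\tilde\omega$.

Take $\tilde\omega=\omega/c_1$, and suppose that $\Vert CAC^\dag\Vert_2\leq\beta$ on the feasible set of (AMOPUL2). After the common constraints are placed in $\mathcal S$, Theorem \ref{theorem:3} shows that every feasible solution of (AMOPUL2) is feasible for (MOPUL2), and that the optimal value of the former bounds that of the latter from above. This is \cite[Theorem 3.7]{Xu}.

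\section{Concluding remarks}\label{section:3}
The error analysis of the SDP approximation reduces to the single inequality $|e_t-d_t|\leq\beta e_{t-1}$. One side, summed with the weights $c_t$, bounds the true cumulative error by the approximate one. The other side, summed without weights, gives the reverse comparison. Since the weights are attained by scalar systems, a better upper bound on the true error requires more information than $\beta$ and the approximate errors $d_1,\ldots,d_N$.

\end{document}
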